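# The number of active constraints in planar semilinear obstacle problems with a random load

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we count the active constraints of the five-point obstacle problem on a square with $N$ cells per side. The obstacle and the boundary values are zero, and the nonlinearity is nondecreasing, Lipschitz and zero at the origin. The nodal loads are independent and identically distributed with mean zero, variance $\sigma^2>0$, an exponential moment and bounded mean excess. Uniform and Gaussian loads are included. We prove that the expected number of active constraints has exact order $N\sqrt{\log N}$. More generally, the expected number at least $m$ cells away from the boundary has order $N\sqrt{\log(N/m)}$, uniformly for $1\le m\le N/4$. As $N/m\to\infty$, the sum of the multipliers on these nodes is asymptotic in mean square to $(4\sigma/\pi)N\sqrt{\log(N/m)}$. For loads with an exactly exponential positive tail, we also find the sharp constant for the number of active constraints.

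**MSC:** 90C33; 65K15; 35R35; 60G60

**Keywords:** complementarity problem; obstacle problem; upper solution; active set; random load; boundary layer

## 1 Introduction

In this paper, we study the problem of finding $u\in\mathbb R^Q$ such that

$$u\ge0,\qquad \mu:=Au+f(u)+\xi\ge0,\qquad u^T\mu=0. \tag{1.1}$$

Here $Q=\{1,\dots,N-1\}^2$, $h=1/N$, and $A=h^{-2}L$ with

$$(Lv)(x)=4v(x)-\sum_{y\sim x}v(y),$$

where $y\sim x$ runs over the four lattice neighbours of $x$. Vectors in $\mathbb R^Q$ are extended by zero, and $f$ acts componentwise. We make two assumptions throughout.

**(A1)** The function $f:[0,\infty)\to\mathbb R$ is nondecreasing and Lipschitz with constant at most $\lambda$, and $f(0)=0$.

**(A2)** The loads $\xi_x$, $x\in\mathbb Z^2$, are independent and identically distributed with mean zero and variance $\sigma^2>0$. For some $t_0,b>0$, we have $\mathbb E e^{t_0|\xi_0|}<\infty$ and

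$$\mathbb E(\xi_0-t)^+\le b\,\mathbb P(\xi_0\ge t)\qquad\text{for all }t\ge0. \tag{1.2}$$

Every nondegenerate centred law that is bounded, Gaussian or Laplace satisfies (A2).

Zeng, Chen and Xu [1] tested their monotone iteration on (1.1) with $f=\arctan$ and loads uniform on $(-10,10)$. This is their Problem 2. It is the only example in [1] on which the competing active set method needs more iterations as the mesh is refined. One is thus led to ask how many of its constraints are active, and where. About half of the loads push towards the obstacle, but they cancel on average, so the answer is decided by fluctuations.

Related problems have been studied in probability. In one dimension, Sinai [2] showed that the contact set of a convex hull problem for integrated Brownian motion has dimension $1/2$. Nualart and Tindel [3] established well-posedness for elliptic obstacle problems driven by white noise. For $f=0$, the solution of (1.1) is a multiple of the odometer of a critical divisible sandpile with absorbing boundary. Levine, Murugan, Peres and Ugurcan [4] proved that the mean odometer has order $N$ on a two-dimensional torus with recentred Gaussian masses. Bou-Rabee, Peres and Sava-Huss [5] represented the odometer by optimal stopping, and Bou-Rabee and Panagiotis [6] studied its growth and percolation properties. As far as we know, the size of the active set of (1.1) has not been determined.

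Let

$$d(x)=\min\{x_1,x_2,N-x_1,N-x_2\},\qquad Q_m=\{x\in Q:d(x)\ge m\},$$

and let $n_m$ be the number of nodes in $Q_m$ at which $u$ vanishes. We write $\mu(D)=\sum_{x\in D}\mu(x)$. Under (A1) and (A2), we prove that

$$\mathbb E\,n_m\asymp N\sqrt{\log(N/m)}\qquad(1\le m\le N/4,\ N\text{ large}),$$

and that

$$\frac{\mu(Q_m)}{N\sqrt{\log(N/m)}}\to\frac{4\sigma}{\pi}\qquad\text{in mean square as }N/m\to\infty .$$

Thus the central part of the square contains on the order of $N$ active nodes, while the whole square contains more by a factor of order $\sqrt{\log N}$. The reason is that the slope of the solution at the boundary is, to leading order, the maximum of a random walk with one step for each dyadic scale.

Two ideas in the proofs have precedents. Random walks indexed by scale are standard for logarithmically correlated fields (see, e.g., [7]). The comparison of a central limit fluctuation with a boundary term appears in [4, 8].

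The paper is organized as follows. In Section 2, we collect comparison and moment estimates. In Section 3, we determine the growth of the solution near a side, and in Section 4, we deduce the asymptotics of the multipliers. In Section 5, we pass from multipliers to active constraints. In Section 6, we return to the test problem of [1].

## 2 Upper solutions and basic estimates

In this section, we rescale the problem and record the properties that will be used later. The constants $c,C>0$ may change from line to line. They, and all error terms, depend only on $\lambda$ and the law of $\xi_0$.

Put $v=h^{-2}u$ and $F(s)=f(h^2s)$, so that $0\le F(s)\le\lambda h^2s$ and $\mu=Lv+F(v)+\xi$ in $Q$. For a finite set $D\subset\mathbb Z^2$, let $v_D$ vanish off $D$ and satisfy

$$\min\{Lv_D+F(v_D)+\xi,\ v_D\}=0\qquad\text{in }D .$$

This is the optimality condition for a strictly convex coercive function on an orthant, so $v_D$ exists and is unique. We have $v=v_Q$. Let $v_D^0$ be the solution for $f=0$. Let $G_D$ be the inverse of $L$ on $D$ with zero boundary values, and put $w_D=-G_D\xi$.

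**Lemma 2.1** *The following statements hold.*

(i) *If $z\ge0$ on $D\cup\partial D$ and $Lz+F(z)+\xi\ge0$ in $D$, then $v_D\le z$ in $D$.*

(ii) *The solution $v_D$ is nondecreasing in $D$ and nonincreasing in $\xi$. Moreover, $v_D\le v_D^0$ and $w_D\le v_D^0$.*

(iii) *If $\mu$ and $\mu'$ are the multipliers of (1.1) for loads $\xi$ and $\xi'$, then $\sum_Q|\mu-\mu'|\le\sum_Q|\xi-\xi'|$.*

*Proof* On the set $\{x\in D:v_D(x)>z(x)\}$, we have $v_D>0$, and hence $L(v_D-z)\le F(z)-F(v_D)\le0$. By the maximum principle, this set is empty. This proves (i). The first three assertions of (ii) follow from (i), and the last follows from $L(v^0_D-w_D)\ge0$.

For (iii), it suffices to raise one load by $t>0$. The new solution satisfies $v'\le v$. Where $v>0$, we have $\mu=0\le\mu'$. Where $v=0$, we have $v'=0$ and

$$\mu'(x)=\xi'_x-\sum_{y\sim x}v'(y)\ge\mu(x).$$

Since $L\mathbf 1_Q\ge0$ in $Q$, it follows that

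$$\sum_Q|\mu'-\mu|=t+\sum_Q(L\mathbf 1_Q)(v'-v)+\sum_Q\big(F(v')-F(v)\big)\le t. \qquad\square$$

We shall use the Marcinkiewicz–Zygmund inequality in the form

$$\Big\|\sum_y c_y\xi_y\Big\|_{L^p}\le C_p\Big(\sum_y c_y^2\Big)^{1/2},\qquad p\ge2. \tag{2.1}$$

**Lemma 2.2** *Let $D$ consist of the interior nodes of a lattice rectangle $\bar D$ with side lengths in $[r,2r]$, where $r\ge2$. Then $\sum_yG_D(x,y)^2\le Cr^2$, and*

$$Z_D:=r^{-1/4}\max_{x\ne x'\in\bar D}\frac{|w_D(x)-w_D(x')|}{|x-x'|^{3/4}}\qquad\text{satisfies}\qquad \mathbb EZ_D^4\le C .$$

*Proof* The normalized eigenvectors of $L$ on $D$ are products of sines indexed by $k\in\{1,2,\dots\}^2$. Their eigenvalues are at least $c|k|^2/r^2$. Their increments between $x$ and $x'$ are at most $Cr^{-1}\min\{1,|k||x-x'|/r\}$. By Parseval's identity,

$$\sum_y|G_D(x,y)-G_D(x',y)|^2\le Cr^2\sum_k\frac{(|k||x-x'|/r)^{7/4}}{|k|^4}\le Cr^{1/4}|x-x'|^{7/4}.$$

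Taking $x'$ on the boundary gives the first assertion.

Interpolate $w_D$ bilinearly, and set $\tilde w(z)=w_D(rz)/r$. By (2.1), $\|\tilde w(z)-\tilde w(z')\|_{L^p}\le C_p|z-z'|^{7/8}$. Kolmogorov's criterion [9, Theorem I.2.1], applied with $p>16$, bounds the $L^p$ norm of the $3/4$-Hölder seminorm of $\tilde w$. This seminorm dominates $Z_D$. $\square$

**Lemma 2.3** *We have $\mathbb E\|v\|_\infty^4\le CN^4$ and $0\le\mathbb E\,(v^0_Q-v)(x)\le Cd(x)$ for $x\in Q$.*

*Proof* The function $w_Q+\|w_Q\|_\infty$ is admissible in Lemma 2.1(i). Therefore $\|v\|_\infty\le2\|w_Q\|_\infty\le NZ_Q\cdot2$, which gives the first estimate.

The function $v+G_QF(v)$ is admissible for the problem with $f=0$. Comparison with $x_i(N-x_i)/2$ shows that $G_Q\mathbf 1(x)\le Nd(x)/2$. Hence

$$0\le(v_Q^0-v)(x)\le\lambda h^2\|v\|_\infty Nd(x)/2,$$

and we take expectations. $\square$

## 3 Growth of the solution near the boundary

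In this section, we take $f=0$ and work on rectangles resting on the horizontal axis. Fix integers $m,K\ge1$, and let

$$x=(0,m),\qquad r_k=2^km,\qquad D_k=\{y\in\mathbb Z^2:|y_1|<r_k,\ 0<y_2<r_k\}\quad(k\ge1).$$

Put $D_0=\emptyset$, $w_k=w_{D_k}$ and $Z_k=Z_{D_k}$ (with $r=r_k$). Define

$$W_k=\frac{w_k(x)}m,\qquad W^*=\max_{1\le k\le K}W_k,\qquad V(K,m)=\frac{\mathbb E\,v^0_{D_K}(x)}{m}.$$

Each $w_k$ lies below $v^0_{D_K}$. The next lemma shows that, at $x$, the best of these $K$ linear solutions is almost the solution of the obstacle problem.

**Lemma 3.1** *We have $\mathbb EW^*\le V(K,m)\le\mathbb EW^*+CK^{1/4}$.*

*Proof* The first inequality follows from Lemma 2.1(ii). For the second, we construct an upper solution.

Since $w_k$ vanishes on the axis,

$$|w_k(y)|\le Z_kr_k^{1/4}y_2^{3/4}\le Z_kr_k,\qquad y\in D_k. \tag{3.1}$$

The function $\eta_j=w_{j+1}-w_j$ is harmonic in $D_j$ and vanishes on the axis. Its odd reflection is harmonic in $\{|y|_\infty<r_j\}$. By the interior estimate for discrete harmonic functions [10, Theorem 6.3.8], its second differences on $\{|y|_\infty\le r_j/2\}$ are at most $Cr_j^{-2}\|\eta_j\|_\infty$.

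Let $1\le k<j$ and $y\in D_k$. Both $\eta_j(y)/y_2$ and $\eta_j(x)/m$ are averages of vertical first differences of $\eta_j$ over points of $\{|y|_\infty<r_k\}$. With (3.1), this gives

$$\Big|\frac{\eta_j(y)}{y_2}-\frac{\eta_j(x)}m\Big|\le Cr_kr_j^{-2}\|\eta_j\|_\infty\le C2^{k-j}(Z_j+Z_{j+1}). \tag{3.2}$$

Now let $1\le k\le K$ and $l=\min\{k+1,K\}$. Write $w_K=w_l+\sum_{j=l}^{K-1}\eta_j$. By (3.1) and (3.2), for $y\in D_k$,

$$-w_K(y)\le y_2(W_l-W_K)+Y_kr_k^{1/4}y_2^{3/4},\qquad Y_k=C\sum_{j=k}^K2^{k-j}Z_j .$$

Lemma 2.2 gives $\mathbb EY_k^4\le C$. For every $t>0$, Young's inequality yields

$$-w_K(y)\le y_2(W^*-W_K+t)+t^{-3}Y_k^4r_k,\qquad y\in D_k. \tag{3.3}$$

Let $\beta_k$ vanish on the axis, equal $r_k$ on $\{y_2>0\}\setminus D_{k-1}$, and be harmonic in $D_{k-1}$. Then $0\le\beta_k\le r_k$, and $L\beta_k\ge0$ on $\{y_2>0\}$. We have $\beta_1(x)=2m$. For $k\ge2$, compare $\beta_k$ in $D_{k-1}$ with the discrete harmonic polynomial

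$$r_k\,\frac{y_1^2+y_2(2r_{k-1}-y_2)}{r_{k-1}^2}.$$

This gives $\beta_k(x)\le4m$.

Consider

$$z(y)=w_K(y)+y_2(W^*-W_K+t)+t^{-3}\sum_{k=1}^KY_k^4\beta_k(y).$$

By (3.3), $z\ge0$ on each set $D_k\setminus D_{k-1}$. Since $W^*\ge W_K$, we also have $z\ge0$ on $\partial D_K$. Moreover, $Lz+\xi\ge0$ in $D_K$. Lemma 2.1(i) therefore implies

$$\frac{v^0_{D_K}(x)}m\le W^*+t+4t^{-3}\sum_{k=1}^KY_k^4 .$$

Taking $t=K^{1/4}$ and then expectations completes the proof. $\square$

**Theorem 3.1** *Assume* (A2). *Then $V(K,m)\le C\sqrt K$ for all $K,m\ge1$. Moreover, uniformly in $m$,*

$$V(K,m)=\big(1+o(1)\big)\frac\sigma\pi\sqrt{K\log2}\qquad\text{as }K\to\infty .$$

*Proof* Let $a$ be the potential kernel of the simple random walk on $\mathbb Z^2$. It satisfies $La=-4\cdot\mathbf 1_{\{0\}}$ and $a(y)=\frac2\pi\log|y|+\mathrm{const}+O(|y|^{-2})$ [10, Theorem 4.4.4]. With $\bar x=(0,-m)$, put

$$\Gamma(y)=\frac{a(y-\bar x)-a(y-x)}{4m}.$$

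Then $\Gamma$ vanishes on the axis, $L\Gamma=\mathbf 1_{\{x\}}/m$ on $\{y_2>0\}$, and

$$\Gamma(y)=\frac{y_2}{\pi|y|^2}+O\Big(\frac m{|y|^2}\Big),\qquad|y|\ge2m. \tag{3.4}$$

By the maximum principle,

$$|G_{D_k}(x,y)/m-\Gamma(y)|\le C/r_k,\qquad y\in D_k. \tag{3.5}$$

Define

$$S_k=-\sum_{y\in D_k\setminus D_1}\frac{y_2}{\pi|y|^2}\,\xi_y ,$$

and write $W_k-S_k=\sum_yc_y\xi_y$. On $D_k\setminus D_1$, (3.4) and (3.5) give $|c_y|\le C/r_k+Cm/|y|^2$. On $D_1$, applying (3.5) to both $D_k$ and $D_1$ gives $|c_y|\le(G_{D_1}(x,y)+C)/m$. By Lemma 2.2, $\sum_yc_y^2\le C$. Hence, by (2.1),

$$\mathbb E\max_{k\le K}|W_k-S_k|\le\Big(\sum_{k\le K}\mathbb E|W_k-S_k|^4\Big)^{1/4}\le CK^{1/4}. \tag{3.6}$$

The increments $S_k-S_{k-1}$, $k\ge2$, are independent and centred, with bounded fourth moments. Their variances are Riemann sums of a function homogeneous of degree $-2$. They equal

$$\frac{\sigma^2\log2}{\pi^2}\int_0^\pi\sin^2\vartheta\,d\vartheta+O(r_k^{-1})=\frac{\sigma^2\log2}{2\pi}+O(2^{-k}).$$

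Doob's inequality gives $\mathbb E\max_{k\le K}S_k^2\le CK$.

For any choice $m=m(K)$, Lyapunov's condition holds, so the invariance principle for triangular arrays [11] applies. It shows that $K^{-1/2}\max_{k\le K}S_k$ converges in law to $\sigma\sqrt{\log2/(2\pi)}$ times the maximum of a standard Brownian motion on $[0,1]$. The latter maximum has mean $\sqrt{2/\pi}$. The second moment bound gives convergence of the means. Both assertions now follow from (3.6) and Lemma 3.1. $\square$

## 4 Asymptotics of the multipliers

In this section, we return to the square and to a general $f$ satisfying (A1). We first transfer Theorem 3.1.

**Lemma 4.1** *Let $x\in Q$ and $m=d(x)$. Then*

$$\mathbb Ev(x)\le Cm\sqrt{\log(N/m)}. \tag{4.1}$$

*As $N/m\to\infty$, uniformly in $x$,*

$$\mathbb Ev(x)\le\big(1+o(1)\big)\frac\sigma\pi\,m\sqrt{\log(N/m)}. \tag{4.2}$$

*For fixed $\varepsilon>0$, equality holds in (4.2) uniformly for $x=(i,m)$ with $\varepsilon N\le i\le(1-\varepsilon)N$.*

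*Proof* By symmetry, we may assume $x=(i,m)$. For $K=\lceil\log_2(N/m)\rceil$, we have $Q\subset(i,0)+D_K$. Lemma 2.1(ii) then gives $\mathbb Ev(x)\le mV(K,m)$.

If $\varepsilon N\le i\le(1-\varepsilon)N$ and $K'=\lfloor\log_2(\varepsilon N/m)\rfloor\ge1$, then $(i,0)+D_{K'}\subset Q$. Lemmas 2.1(ii) and 2.3 give $\mathbb Ev(x)\ge mV(K',m)-Cm$. It remains to apply Theorem 3.1. $\square$

**Theorem 4.1** *Assume* (A1) *and* (A2). *For integers $1\le m\le N/4$,*

$$\mathbb E\mu(Q_m)\le CN\sqrt{\log(N/m)},\qquad\operatorname{Var}\mu(Q_m)\le\sigma^2N^2. \tag{4.3}$$

*Moreover, as $N/m\to\infty$,*

$$\frac{\mu(Q_m)}{N\sqrt{\log(N/m)}}\to\frac{4\sigma}\pi\qquad\text{in mean square.} \tag{4.4}$$

*Proof* Let $\theta_m=\min\{d,m\}/m$ in $Q$, extended by zero, and let $\Theta_m=\mathbb E\sum_Q\theta_m\mu$. Since the loads are centred, summation by parts gives

$$\Theta_m=\sum_Q(L\theta_m)\,\mathbb Ev+\sum_Q\theta_m\,\mathbb EF(v).$$

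The last sum is $O(N)$ by Lemma 2.3.

A direct computation gives $mL\theta_m=\mathbf 1_{\{d=m\}}+e$ in $Q$. Here $0\le e\le2$, and $e$ is supported on the $4m$ diagonal nodes with $d\le m$. Their contribution is also $O(N)$. Thus

$$\Theta_m=\frac1m\sum_{d(x)=m}\mathbb Ev(x)+O(N).$$

There are $4(N-2m)$ nodes with $d(x)=m$. By (4.1), $\Theta_m\le CN\sqrt{\log(N/m)}$. Applying the rest of Lemma 4.1 on each side and then letting $\varepsilon\to0$, we obtain

$$\Theta_m=\big(1+o(1)\big)\frac{4\sigma}\pi N\sqrt{\log(N/m)}\qquad\text{as }N/m\to\infty. \tag{4.5}$$

For each integer $k\ge2$, we have $\theta_{km}-\theta_m/k\le\mathbf 1_{Q_m}\le\theta_m$. Since $\mu\ge0$,

$$\Theta_{km}-\Theta_m/k\le\mathbb E\mu(Q_m)\le\Theta_m .$$

This proves the first bound in (4.3). Letting first $N/m\to\infty$ and then $k\to\infty$ shows that $\mathbb E\mu(Q_m)$ has the asymptotics (4.5).

Finally, let $\xi'$ be an independent copy of $\xi$. By Lemma 2.1(iii), replacing $\xi_y$ by $\xi_y'$ changes $\mu(Q_m)$ by at most $|\xi_y-\xi'_y|$. The Efron–Stein inequality [12, Theorem 3.1] gives

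$$\operatorname{Var}\mu(Q_m)\le\tfrac12\sum_{y\in Q}\mathbb E(\xi_y-\xi'_y)^2\le\sigma^2N^2.$$

Together with the asymptotics of the mean, this proves (4.4). $\square$

**Remark 4.1** Take $m=\lceil N^\alpha\rceil$ with $0\le\alpha<1$. By (4.4),

$$\mu(Q_m)/\mu(Q)\to\sqrt{1-\alpha}\qquad\text{in probability.}$$

In particular, asymptotically half of the total reaction is exerted within $N^{3/4}$ cells of the boundary, that is, within distance $h^{1/4}$ in the unit square.

## 5 Number of active constraints

In this section, we compare the active set $\mathcal C=\{x\in Q:v(x)=0\}$ with the multipliers. One direction follows from the conditional law of $\mu$.

**Lemma 5.1** *Conditionally on $\mathcal C$ and on the loads outside $\mathcal C$, the multipliers $\mu(x)$, $x\in\mathcal C$, are independent. Each has the law of $\xi_0-\tau$ given $\xi_0\ge\tau$, for some $\tau\ge0$ determined by the conditioning. In particular,*

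$$\mathbb E\mu(Q_m)\le b\,\mathbb En_m. \tag{5.1}$$

*Proof* For $\Lambda\subset Q$ and $x\in\Lambda$, put $\tau_x=\sum_{y\sim x}v_{Q\setminus\Lambda}(y)\ge0$. Both $v_{Q\setminus\Lambda}$ and $\tau_x$ depend only on the loads outside $\Lambda$. By uniqueness, $\mathcal C=\Lambda$ holds if and only if

$$v_{Q\setminus\Lambda}>0\ \text{ in }Q\setminus\Lambda\qquad\text{and}\qquad\xi_x\ge\tau_x\ \text{ for all }x\in\Lambda .$$

In that case, $v=v_{Q\setminus\Lambda}$ and $\mu(x)=\xi_x-\tau_x$ on $\Lambda$. This proves the description of the conditional law. Inequality (5.1) follows from (1.2). $\square$

For the other direction, we must rule out that most active nodes carry very small multipliers. We use Harris' inequality [12, Theorem 2.15]: two events that are increasing in a family of independent random variables are nonnegatively correlated.

Let $B_R(x)=\{y\in\mathbb Z^2:|y-x|_\infty\le R\}$. Fix a nonzero $C^2$ function $0\le\chi\le1$ supported in $[-\frac12,\frac12]^2$, and put $\chi_R(y)=\chi((y-x)/R)$. If $R\ge2$ and $B_R(x)\subset Q$, then summation by parts and $F\ge0$ give

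$$\mu(B_R(x))\ge\sum_y\chi_R\,\mu\ge\sum_y\chi_R\,\xi-C_0R^{-2}\sum_{B_R(x)}v, \tag{5.2}$$

where $C_0$ depends only on $\chi$.

**Lemma 5.2** *For every $x\in Q$,*

$$\mathbb P(x\in\mathcal C)\le C\,d(x)^{-2}+C\sum_{j\ge1,\ 4^j<d(x)}8^{-j}\,\mathbb E\mu(B_{2^j}(x)). \tag{5.3}$$

*Proof* We abbreviate $B^j=B_{2^j}(x)$ and divide the proof into four steps.

*Step 1. Local averages of the load.* Let $p_0=\mathbf 1_{\{0\}}$ and $p_{t+1}=(I-L/8)p_t$, so that $p_t$ is the kernel of the lazy random walk. By the local central limit theorem [10, Chapter 2],

$$p_t\le\frac C{1+t},\qquad p_{4^j}(y)\ge c\,4^{-j}\quad\text{for }|y|_\infty\le2^j,\ j\ge1. \tag{5.4}$$

Put

$$g_j=\frac18\sum_{0\le t<4^j}p_t,\qquad X_j=2^{-j}\sum_yg_j(y-x)\xi_y .$$

Then $g_j\ge0$, $\sum g_j=4^j/8$ and $Lg_j=p_0-p_{4^j}$. Moreover, $g_j$ is supported in $\{|y|_\infty<4^j\}$.

We have $\sum_yp_s(y)p_t(y)=p_{s+t}(0)\le C(1+s)^{-1/4}(1+t)^{-3/4}$. Summing over $s$ and $t$ gives

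$$2^{-i-j}\sum_yg_i(y)g_j(y)\le C2^{(i-j)/2},\qquad i\le j.$$

Also, $g_j\le C(1+j)$. Hence $\sum_{k/2<j\le k}X_j=\sum_yc_y\xi_y$ with $\sum_y c_y^2\le Ck$ and $\max_y|c_y|\le C$.

By (A2), there is $t_1>0$ such that $\mathbb E\exp(t_1\sum_y c_y\xi_y)\le e^{Ck}$. We can therefore fix $M>0$ such that

$$\mathbb P\Big(\sum_{k/2<j\le k}X_j>Mk/2\Big)\le2^{-12k}\qquad\text{for all }k\ge1. \tag{5.5}$$

*Step 2. Contact makes the solution small nearby.* Let $j\ge1$ and $4^j<d(x)$. Testing $Lv=\mu-F(v)-\xi$ with $g_j(\cdot-x)$ gives

$$\sum_yp_{4^j}(y-x)v(y)=v(x)+\sum_yg_j(y-x)\big(\xi+F(v)-\mu\big)(y).$$

Suppose that $v(x)=0$, $X_j\le M$ and $\|v\|_\infty\le N^{3/2}$. Since $2^j<\sqrt N$, the right-hand side is at most

$$M2^j+\lambda4^jN^{-1/2}\le(M+\lambda)2^j.$$

By (5.4), the event

$$\mathcal A_j=\Big\{\sum_{B^j}v\le C_18^j\Big\}$$

then occurs, for a constant $C_1$ determined by $M$ and $\lambda$. By Lemma 2.1(ii), $\mathcal A_j$ is increasing in the loads.

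*Step 3. A conditional bound for $\mathcal A_j$.* Let $\zeta$ be the vector of loads in the smaller box $\hat B^j=B_{2^{j/3}}(x)$, and put

$$\mathcal G_j=\{\|\zeta\|_1\le2^j\},\qquad\mathcal B_j=\Big\{\sum_{y\notin\hat B^j}\chi_{2^j}(y)\xi_y\ge(C_0C_1+4)2^j\Big\}.$$

The box $\hat B^j$ has $O(2^{2j/3})$ nodes. Markov's inequality for the 72nd moment gives

$$\mathbb P(\mathcal G_j^c)\le C2^{-24j}. \tag{5.6}$$

The sum in $\mathcal B_j$ has variance $4^j(\sigma^2\int\chi^2+o(1))$. By the central limit theorem and (5.6), there is $j_0\ge1$ such that $\mathbb P(\mathcal B_j)\ge c$ and $\mathbb P(\mathcal G_j)\ge1/2$ for all $j\ge j_0$.

Let $j\ge j_0$ and $4^j<d(x)$. On $\mathcal A_j\cap\mathcal B_j\cap\mathcal G_j$, inequality (5.2) gives $\mu(B^j)\ge3\cdot2^j$. Fix $\zeta$ and $\zeta'$ with $\|\zeta\|_1,\|\zeta'\|_1\le2^j$. Harris' inequality for the loads outside $\hat B^j$, followed by Lemma 2.1(iii), yields

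$$c\,\mathbb P(\mathcal A_j\mid\zeta)\le\mathbb P\big(\mu(B^j)\ge3\cdot2^j\mid\zeta\big)\le\mathbb P\big(\mu(B^j)\ge2^j\mid\zeta'\big).$$

We average over $\zeta'$ in $\mathcal G_j$ and apply Markov's inequality. This gives

$$\mathbb P(\mathcal A_j\mid\zeta)\le C2^{-j}\,\mathbb E\mu(B^j)\qquad\text{on }\mathcal G_j. \tag{5.7}$$

*Step 4. The first good scale.* Call $j\ge j_0$ good if $X_j\le M$ and $\mathcal G_j$ occurs. Let $\mathcal F_k$ be the event that no $j\in[j_0,k]$ is good. It depends only on the loads in $B_{4^k}(x)$.

If $k\ge2j_0$ and $\mathcal F_k$ occurs, then either $\mathcal G_j$ fails for some $j\in(k/2,k]$, or the event in (5.5) occurs. By (5.5) and (5.6), after enlarging $C$,

$$\mathbb P(\mathcal F_k)\le C2^{-12k}\qquad\text{for all }k\ge0. \tag{5.8}$$

Let $J$ be the largest integer with $4^J<d(x)$. If $J<j_0$, then $d(x)$ is bounded and (5.3) is trivial. Assume that $J\ge j_0$. If $j$ is the first good index, then $\mathcal F_{\lfloor j/6\rfloor}$ occurs. Step 2 therefore gives

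$$\mathbb P(x\in\mathcal C)\le\mathbb P(\|v\|_\infty>N^{3/2})+\mathbb P(\mathcal F_J)+\sum_{j=j_0}^J\mathbb P\big(\mathcal F_{\lfloor j/6\rfloor}\cap\mathcal G_j\cap\mathcal A_j\big).$$

The first two terms are at most $Cd(x)^{-2}$, by Lemma 2.3 and (5.8).

Since $4^{\lfloor j/6\rfloor}\le2^{j/3}$, the event $\mathcal F_{\lfloor j/6\rfloor}$ is determined by the loads in $\hat B^j$. By (5.7) and (5.8), the $j$th term of the sum is at most $C2^{-2j}\,2^{-j}\,\mathbb E\mu(B^j)$. This proves (5.3). $\square$

The following theorem gives the size of the active set at every depth.

**Theorem 5.1** *Assume* (A1) *and* (A2). *There are $c,C>0$ and $N_0$, depending only on $\lambda$ and the law of $\xi_0$, such that*

$$cN\sqrt{\log(N/m)}\le\mathbb En_m\le CN\sqrt{\log(N/m)}$$

*for all integers $N\ge N_0$ and $1\le m\le N/4$.*

*Proof* We sum (5.3) over $x\in Q_m$. First, $\sum_Qd(x)^{-2}\le CN$. Next, if $j\ge1$ and $4^j<d(x)$, then $2^j<d(x)/2$, so that $B_{2^j}(x)\subset Q_{\lceil m/2\rceil}$. For each $j$, a given node lies in at most $9\cdot4^j$ of these boxes. Therefore

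$$\mathbb En_m\le CN+C\,\mathbb E\mu(Q_{\lceil m/2\rceil}),$$

and the upper bound follows from (4.3).

By (5.1) and (4.4), the lower bound holds whenever $N/m$ exceeds a sufficiently large constant. For the remaining values of $m$, it suffices to prove that $\mathbb E\mu(Q_m)\ge cN$.

Apply (5.2) with $x=(\lfloor N/2\rfloor,\lfloor N/2\rfloor)$ and $R=\lfloor N/5\rfloor$. For large $N$, we have $B_R(x)\subset Q_m$. By Lemma 2.3, there is $C_2$ such that the increasing event $\{\|v\|_\infty\le C_2N\}$ has probability at least $1/2$. On this event,

$$\mu(Q_m)\ge\sum_y\chi_R\xi-C_3N$$

for a constant $C_3$. The event $\{\sum_y\chi_R\xi\ge(C_3+1)N\}$ is also increasing. By the central limit theorem, it has probability at least $c$ for large $N$. Harris' inequality gives $\mathbb P(\mu(Q_m)\ge N)\ge c/2$, which completes the proof. $\square$

When the positive tail of the load is exponential, the count has an explicit limit.

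**Theorem 5.2** *Assume* (A1) *and* (A2), *and suppose that $\mathbb P(\xi_0\ge t)=\mathbb P(\xi_0\ge0)e^{-t/b}$ for all $t\ge0$. Then, as $N/m\to\infty$,*

$$\frac{n_m}{N\sqrt{\log(N/m)}}\to\frac{4\sigma}{\pi b}\qquad\text{in mean square.}$$

*In particular, the limit is $4\sqrt2/\pi$ for every centred Laplace law.*

*Proof* By Lemma 5.1, conditionally on $\mathcal C$, the multipliers on $\mathcal C$ are independent exponential variables with mean $b$. Hence

$$\mathbb E\big(\mu(Q_m)-bn_m\big)^2=b^2\,\mathbb En_m\le CN\sqrt{\log(N/m)}.$$

The assertion now follows from (4.4). For a Laplace law, $\sigma=\sqrt2\,b$. $\square$

## 6 Application to the test problem

In this section, we specialize the results to Problem 2 of [1], taking the entries of its random vector to be independent. We have $f=\arctan$, $\lambda=1$ and $\sigma=10/\sqrt3$, and (1.2) holds with $b=5$. The number of unknowns is $n=(N-1)^2$. The relation between $h$ and $n$ printed in [1] differs from ours by a factor tending to one. This factor can be absorbed into $f$, because our estimates depend on $f$ only through $\lambda$.

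By Theorem 5.1, the expected number of active constraints is of order $\sqrt{n\log n}$. Theorem 4.1 and (5.1) give

$$\frac{\mu(Q)}{N\sqrt{\log N}}\to\frac{40}{\pi\sqrt3}\approx7.35\quad\text{in mean square},$$

$$\liminf_{N\to\infty}\frac{\mathbb En_1}{N\sqrt{\log N}}\ge\frac8{\pi\sqrt3}\approx1.47 .$$

Since $\mu(x)\le10$ at every node, we also have $n_1\ge0.7N\sqrt{\log N}$ with probability tending to one. On the other hand, the expected number of active nodes in any fixed compact subset of the open unit square is $O(N)$. Thus, with probability tending to one, all but a vanishing fraction of the active nodes lie in any prescribed neighbourhood of the boundary.

The upper iterates of [1, Algorithm 3.1] lie above $u$, so their zero sets are contained in $\mathcal C$. Each of them therefore has $O(\sqrt{n\log n})$ active constraints in expectation. By contrast, the initial lower iterate used in [1] has all $n$ constraints active. These statements are asymptotic, and we make no claim about the accuracy of the constants on the coarse meshes used there.

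## 7 Conclusions

In this paper, we have determined the size and location of the active set for the five-point obstacle problem with zero obstacle and zero boundary values, under assumptions (A1) and (A2). The expected number of active constraints has order $N\sqrt{\log N}$, and the part at depth at least $m\le N/4$ has order $N\sqrt{\log(N/m)}$. The total reaction has the leading constant $4\sigma/\pi$, which depends on the load only through its variance and does not depend on the nonlinearity. For the number of active constraints, we have found the leading constant when the positive tail of the load is exponential. For other loads, including the uniform one, we have proved the order but not the existence of a limiting constant.
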